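# NEAR-OPTIMAL TEACHING SIGNALS FOR GRAPH EDIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph edit network is trained on a teaching signal, which inserts $n$ new nodes in $K$ parallel steps and then makes all other edits at once. The construction of Paassen et al. (2021) guarantees only $K\le n$. We determine the exact length of the shortest edit script that a signal can produce for a given node mapping. We attain this length in deterministic polynomial time, with $K$ within a factor $O(\log n\,\log^*K^*/\log K^*)$ of its optimum $K^*$. For a single initial node the problem contains directed telephone broadcast, for which the best known bounds were an $O(\log n)$ approximation and $\Omega(\sqrt{\log n})$ hardness, both due to Elkin and Kortsarz. We improve both. Our ratio is $O(\log n\,\log^*n/\log\log n)$, and a ratio of $o(\log n/(\log\log n)^2)$ would solve 3-SAT on formulae of length $m$ in time $2^{O(m^\gamma)}$ for every $\gamma>0$.

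## 1 INTRODUCTION

Graph edit networks (GENs) predict the successor of a graph through local edit decisions (Paassen et al., 2021). Each node can insert only one neighbor per step, so a growing graph may need many steps, and each step costs a pass through the network. A good teaching signal should therefore have a short edit script and few steps.

The main theorem of Paassen et al. (2021, Theorem 2) turns a mapping $\psi$ that inserts $n$ nodes into a signal with $K\le n$ insertion steps and at most $2(C-1)$ superfluous edits, where $C$ counts the components of the target graph. Their construction can take $n$ steps where $\lceil\log(n+1)\rceil$ steps would give an equally short script.

In this work, we compare with the best signal for the given input. We prove that a) the least number of superfluous edits is exactly $2S$, where $S\le C-1$ counts the newly inserted strong components that no edge enters, b) such a signal with a nearly minimal number of steps can be found in polynomial time, and c) for a single initial node, our approximation ratio is best possible up to a factor $O(\log\log n\,\log^*n)$, unless 3-SAT has algorithms as fast as stated above.

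Results b) and c) rest on new bounds for directed telephone broadcast:

| | approximation ratio | conditional lower bound |
|---|---|---|
| Elkin & Kortsarz (2005) | $O(\log n)$ | $\Omega(\sqrt{\log n})$ |
| this work | $O(\log n\,\log^*n/\log\log n)$ | $\Omega(\log n/(\log\log n)^2)$ |

## 2 BACKGROUND

**Telephone Broadcast:** Let $H$ be a directed graph whose nodes are all reachable from a set $R$ of initially informed nodes. In each round of a *schedule*, every informed node may call, and thereby inform, one out-neighbor. Redundant calls can always be dropped. We write $\tau(H,R)$ for the least number of rounds that inform all nodes. For $|R|=1$, Elkin & Kortsarz (2005) gave an $O(\log n)$ approximation and proved $\Omega(\sqrt{\log n})$ hardness. Their lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log n)})$, which is weaker than our assumptions. For undirected graphs, they later obtained the ratio $O(\log n/\log\tau)$ (Elkin & Kortsarz, 2006b). Recently, Kamali & Seyed-Javadi (2026) improved the bounds for directed multicast, where only some nodes must be informed. As they note, their guarantees for broadcast are weaker than $O(\log n)$.

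**Covering Techniques:** Our algorithm uses several known ideas. Shrinking a set of target nodes in phases goes back to Ravi (1994) and Elkin & Kortsarz (2005; 2006b). Packing small trees and then covering the remaining targets under per-node limits is due to Elkin & Kortsarz (2006a); see also Hathcock et al. (2024). We use the locally greedy rule of Fisher et al. (1978). Covering a cover again, $\log^*$ many times, is the method of Panigrahy & Vishwanathan (1998) for asymmetric $k$-center, which has one global budget. Our addition is a potential function that makes this recursion work with a separate budget at every node.

**Hardness Techniques:** We start from the set cover instances of Lund & Yannakakis (1994). The basic gadget that turns set cover into a calling problem is due to Fraigniaud (2001), and building hard broadcast instances from such gadgets is due to Elkin & Kortsarz (2005). Our addition is a doubling recursion in which each level uses only the set cover gap that it needs. Its nested shortcuts resemble the low and light trees of Dinitz et al. (2008).

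**Graph Growth:** Mertzios et al. (2022) study the number of steps and excess edges needed to grow a graph. In their model an edge can be created only at the birth of an endpoint, whereas a GEN may add any edge in its last step.

**Mappings and Teaching Signals:** Let $G=(V,E,\boldsymbol X)$ and $G'=(V',E',\boldsymbol X')$ be attributed directed graphs with $M$ and $N$ nodes. A graph mapping $\psi$ matches some nodes of $G$ with nodes of $G'$. We identify matched nodes and call them *kept*. The other nodes of $G$ are deleted, and the other nodes of $G'$ form the set $\mathrm{Ins}_\psi$. We put $n=|\mathrm{Ins}_\psi|$ and assume $1\le n<N$. The script $\bar\delta_\psi$ consists of these node insertions and deletions, one replacement per kept node whose attribute changes, and one edge edit per pair in the symmetric difference $E\triangle E'$.

A *teaching signal for $\psi$* has $K+1$ steps. In each of the first $K$ steps, every existing node $i$ may insert one new node $j$ together with the *birth edge* $(i,j)$, which counts as two edits. A node that skips a step never inserts again. The last step may edit edges, replace attributes and delete nodes, where each edge at a deleted node costs one edge deletion. The result must be $G'$, with the nodes of $G$ kept or deleted as $\psi$ prescribes. This is the form of signal in Theorem 2 of Paassen et al. (2021).

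All logarithms are binary, and $\log^*x$ is the number of times one must apply $\log$ to reach a value of at most $1$.

## 3 NEAR-OPTIMAL TEACHING SIGNALS

We first relate signals to schedules (Section 3.1). We then describe our broadcast algorithm (Section 3.2) and our hard instances (Section 3.3), and state the results (Section 3.4).

### 3.1 FROM SCHEDULES TO SIGNALS

We call a birth edge *auxiliary* if it is not an edge of $G'$. A *source component* is a strongly connected component of $G'$ that lies in $\mathrm{Ins}_\psi$ and that no edge of $G'$ enters from outside. Let $S$ be the number of source components.

An auxiliary edge costs two superfluous edits, and each source component needs one. All other insertions can follow edges of $G'$, in which case they behave like calls in a schedule. We therefore insert one seed per source component, broadcast within these components, and then broadcast to the rest of $G'$.

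### 3.2 BROADCAST ALGORITHM

Let $T\ge256$ be an integer guess for an upper bound on $\tau(H,R)$. Put $p=\lfloor\frac12\log T\rfloor$ and $\rho=2^p$. Then $\sqrt T/2<\rho\le\sqrt T$ and $4p\rho\le T$.

Consider a set $X$ of target nodes and a set $A\supseteq R$. For $c\notin A$, let $\Gamma(c)$ be the set of nodes of $X\setminus A$ that $c$ reaches by a path of at most $T$ edges avoiding $A$. We call $X$ *sparse* for $A$ if $|\Gamma(c)|<\rho$ for all $c\notin A$. We use two subroutines.

**Packing:** While some $c\notin A$ has $|\Gamma(c)|\ge\rho$, take a breadth-first tree from $c$ in $H-A$, keep only its paths to $\rho$ nodes of $\Gamma(c)$, and add the nodes of this tree to $A$. Afterwards, $X$ is sparse for $A$.

**Covering:** We are given disjoint subsets of $X\setminus A$, called *classes*, and an integer exponent $q\ge1$. Initially, all nodes of $X\setminus A$ are uncovered. If class $j$ has $u_j$ uncovered nodes, the potential is
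$$\Phi=\sum_j u_j^{\,q}.$$
In one *pass*, each $a\in A$ in turn finds an out-neighbor $c\notin A$ for which covering $\Gamma(c)$ lowers $\Phi$ the most. If such a neighbor exists and the decrease is positive, $\Gamma(c)$ is marked as covered and $c$ becomes a *relay* with *owner* $a$.

A good cover needs about $T\log T$ passes, so an owner may receive more relays than it has time to call. We therefore treat the relays as new targets and cover them in turn. Put $\lambda_1=2p$ and $\lambda_{i+1}=2\lceil\log(2\lambda_i)\rceil$, and let $s$ be the first index with $\lambda_s\le16$. For $\lambda_i>16$ we have $\lambda_{i+1}<2\log\lambda_i+4<\lambda_i$, so $s=O(\log^*T)$.

---

**Algorithm 1** One phase, which replaces a target set $U$ by a smaller set $U'$.

1. Set $A\leftarrow R$, $U'\leftarrow\emptyset$ and $X_0\leftarrow U$.
2. For $i=0,\dots,s-1$:
   - Run packing for $X_i$, and add the roots of the new trees to $U'$.
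   - If $i=0$, run $\lambda_1T$ covering passes with exponent $1$ and the single class $X_0\setminus A$. Add the uncovered nodes to $U'$.
   - If $i\ge1$, group $X_i\setminus A$ by owner. Run $\lambda_{i+1}T$ covering passes with exponent $p$, using the groups with more than $T$ nodes as classes. If a group still has more than $T$ uncovered nodes, add these nodes to $U'$.
   - Let $X_{i+1}$ be the set of relays chosen in this iteration.
3. Return $U'$.

---

The full algorithm starts with all nodes outside $R$ as targets and repeats Algorithm 1 until no target is left. Its schedule runs through the phases in reverse order.

### 3.3 HARD INSTANCES

Suppose that a graph $H_i$ has designated outputs, one of which is always informed late if a given formula is unsatisfiable. We attach a set cover gadget to each output and a new copy of $H_i$ to each element of each gadget. A *chooser* node, which is informed early, can bypass the output by calling the sets of a cover.

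If the formula is satisfiable, covers are small and all copies run in parallel. Otherwise, the chooser at the late output misses an element, and the delays of two copies add up. Each level thus doubles the time in the unsatisfiable case and adds little in the satisfiable case, while the logarithm of the size roughly doubles.

### 3.4 THEORY

We now state how close to the optimum these constructions come, and how close any efficient construction can come. For $T,n\ge1$, define
$$\alpha(T,n)=\frac{\log(n+1)\cdot\log^*(T+1)}{\log(T+1)}.$$
The product $T\alpha(T,n)$ is nondecreasing in both arguments, and $\alpha(T,n)\ge1$ for $T\le n$.

**Theorem 1** (Directed broadcast). *Let $H$ be a directed graph whose nodes are all reachable from $R$. Let $n\ge1$ be the number of nodes outside $R$, and let $\tau=\tau(H,R)$. A deterministic polynomial-time algorithm finds a schedule with $O(\tau\,\alpha(\tau,n))$ rounds.*

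The proof is in Appendix A.1. For $|R|=1$ we have $\log(n+1)\le\tau\le n$, so the ratio is $O(\log n\,\log^*n/\log\log n)$. If $\tau\ge n^\varepsilon$ for a fixed $\varepsilon>0$, it is $O(\log^*n)$.

Our main theorem transfers this guarantee to GENs.

**Theorem 2** (Mapping to near-optimal teaching signal). *Let $\psi$ be a graph mapping between $G$ and $G'$ with $1\le n<N$.*

1. *The least script length of a teaching signal for $\psi$ is exactly $|\bar\delta_\psi|+2S$.*
2. *Let $K^*$ be the least number of insertion steps among signals of this length. A deterministic polynomial-time algorithm returns a signal of this length with $K\le n$ and*
$$K=O\big(K^*\cdot\alpha(K^*,n)\big).$$

The proof is in Appendix A.2. If $G'$ has $C$ strongly connected components, then $S\le C-1$, because some component contains a kept node. So both bounds of Paassen et al. (2021) follow. The number of nodes at most doubles in each step, so $K^*\ge\log(1+n/M)$. The ratio is therefore $O(\log n\,\log^*n/\log\log n)$ whenever $M\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and it is always $O(\log n)$.

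Next, we show that a loss of nearly this size is unavoidable, even if longer scripts are allowed.

**Theorem 3** (Gap instances). *Let $\varphi$ be a 3-CNF formula of sufficiently large length $m$, and let $d$ be an integer with $3\le d\le\log m$. One can compute an integer $D$ with $m^d\le D\le m^{O(d)}$ and an acyclic graph $G'$ with $n+1$ nodes, all reachable from a node $r$, where $D\le n\le D^{O(2^d)}$. The computation is deterministic and takes time $D^{O(2^d)}$.*

*Let $G$ be a single node, let $\psi$ match it with $r$, and let all attributes be zero. Then $S=0$ and $K^*=\tau(G',\{r\})$, and the following holds.*

1. *If $\varphi$ is satisfiable, then $K^*\le5D$.*
2. *Otherwise, every teaching signal for $\psi$ with at most $|\bar\delta_\psi|+\sqrt n$ edits has $K\ge2^dD$.*

The proof is in Appendix A.3. The gap $2^d/5$ is $\Omega(\log n/\log D)$, which matches the form of $\alpha$ up to its $\log^*$ factor. In these instances $|\bar\delta_\psi|$ equals the graph edit distance, so the difficulty persists when an optimal mapping is known.

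**Corollary 1** (Near-optimality of the ratio). *Suppose that a deterministic polynomial-time or quasi-polynomial-time algorithm always returns a teaching signal with at most $|\bar\delta_\psi|+2S+\sqrt n$ edits and $K\le\beta(n)K^*$, or that it approximates single-source directed broadcast within a factor $\beta(n)$.*

1. *If $\beta(n)=o(\log n/(\log\log n)^2)$, then 3-SAT can be solved in time $2^{O(m^\gamma)}$ for every $\gamma>0$.*
2. *If $\beta(n)=O((\log n)^{1-\varepsilon})$ for some $\varepsilon\in(0,1)$, then every problem in NP can be solved in quasi-polynomial time.*

*Both statements hold even if the algorithm handles only $M=1$ and acyclic graphs.*

The proof is in Appendix A.4.

## 4 EXAMPLES

In the following examples, $G$ is a single kept node.

**Complete Graph:** Let $G'$ be complete on $n+1$ nodes. Paassen et al. (2021) insert along a shortest-path tree, which is a star here and takes $n$ steps. However, $K^*=\lceil\log(n+1)\rceil$. The ratio of their construction can thus be $\Omega(n/\log n)$.

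**Isolated Nodes:** Paassen et al. (2021) use an edgeless $G'$ to show that their construction can reach $K=n$. Here $S=n$, and every new node is a seed. Our construction gives the same script length in $\lceil\log(n+1)\rceil$ steps, which is optimal.

**Stars:** If $G'$ is a star directed away from the kept node, then $S=0$, although there are $n+1$ strong components. If all edges are reversed, then $S=n$, although $G'$ is weakly connected. For directed graphs, the bound $2(C-1)$ must therefore be read with strong components, and it can then be far from the true overhead.

## 5 CONCLUSION

We determined the shortest script that a teaching signal can produce for a given mapping, and attained it with a nearly minimal number of steps. As a consequence, the best polynomial-time ratio for directed telephone broadcast is $(\log n)^{1-o(1)}$, unless NP has quasi-polynomial algorithms.

A factor of $O(\log\log n\,\log^*n)$ remains between our upper and lower bounds. Our running time is polynomial, whereas that of Paassen et al. (2021) is quadratic. Whether a particular network learns the faster signals as easily as the slower ones is an empirical question that we have not studied.

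## REFERENCES

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

Y. Dinitz, M. Elkin, and S. Solomon. Shallow-low-light trees, and tight lower bounds for Euclidean spanners. *FOCS*, 2008.

M. Elkin and G. Kortsarz. A combinatorial logarithmic approximation algorithm for the directed telephone broadcast problem. *SIAM J. Comput.*, 35(3), 2005.

M. Elkin and G. Kortsarz. An approximation algorithm for the directed telephone multicast problem. *Algorithmica*, 45(4), 2006a.

M. Elkin and G. Kortsarz. Sublogarithmic approximation for telephone multicast. *J. Comput. Syst. Sci.*, 72(4), 2006b.

U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 8, 1978.

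P. Fraigniaud. Approximation algorithms for minimum-time broadcast under the vertex-disjoint paths mode. *ESA*, 2001.

D. Hathcock, G. Kortsarz, and R. Ravi. The telephone k-multicast problem. arXiv:2410.01048, 2024.

S. Kamali and S.-M. Seyed-Javadi. Approximation algorithms for directed telephone multicast. arXiv:2610.27422, 2026.

C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.

G. Mertzios, O. Michail, G. Skretas, P. Spirakis, and M. Theofilatos. The complexity of growing a graph. arXiv:2107.14126, 2022.

M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

B. Paassen, D. Grattarola, D. Zambon, C. Alippi, and B. Hammer. Graph edit networks. *ICLR*, 2021.

R. Panigrahy and S. Vishwanathan. An O(log* n) approximation algorithm for the asymmetric p-center problem. *J. Algorithms*, 27(2), 1998.

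R. Ravi. Rapid rumor ramification: Approximating the minimum broadcast time. *FOCS*, 1994.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

# A PROOFS

## A.1 PROOF OF THEOREM 1

Lemmas 1 and 2 bound the number of rounds per phase. Lemmas 3 and 4 show that a phase shrinks the target set. The first lemma is standard (see Elkin & Kortsarz, 2006a).

**Lemma 1.** *Disjoint out-trees, each of depth at most $T$ and with at most $\rho$ leaves, can be informed from their roots in $2T$ rounds.*

*Proof.* Let every node call its children one after another. A node $v$ is then informed by round $\sum_w\deg(w)$, where $w$ ranges over the proper ancestors of $v$ and $\deg$ counts children. The sum of $\deg(w)-1$ over all inner nodes of a tree is its number of leaves minus one. So $v$ is informed by round $T+\rho-1\le2T$. $\square$

**Lemma 2.** *Suppose that Algorithm 1 returns $U'$ on input $U$. Once $R\cup U'$ is informed, $U$ can be informed in $(3s+18)T$ rounds. This holds whether or not $T\ge\tau$.*

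*Proof.* Each packed tree lies outside the set $A$ of the moment when it is packed. So the trees of all iterations are disjoint. Their roots lie in $U'$, and Lemma 1 informs the final set $A$ in $2T$ rounds. This set contains all owners.

An owner gains at most one relay per pass, so it owns at most $\lambda_iT$ nodes of $X_i$. In particular, the owners can call all of $X_s$ in $16T$ rounds.

It remains to inform $X_i$ from $X_{i+1}$ in $3T$ rounds, for $i=s-1,\dots,0$. Take $A$ and $\Gamma$ as they were during the covering passes of iteration $i$. Grow a breadth-first forest in $H-A$ from $X_{i+1}$, and keep only the paths to covered nodes. Every covered node has depth at most $T$ in this forest, so it belongs to $\Gamma(c)$ for the root $c$ of its tree. By sparsity, each tree has at most $\rho$ leaves. Lemma 1 thus informs all covered nodes in $2T$ rounds.

Every other node of $X_i$ lies in $A$, lies in $U'$, or is one of at most $T$ uncovered nodes in its group. The owners call the nodes of the last kind in $T$ more rounds. $\square$

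Next, we bound the progress of one pass.

**Lemma 3.** *Let $T\ge\tau$, and let $X$ be sparse for $A\supseteq R$. Suppose that a pass with exponent $q$ changes the potential from $\Phi$ to $\Phi'$ and leaves $u_j$ uncovered nodes in class $j$. Then*
$$\Phi-\Phi'\ \ge\ \frac q{2T}\sum_{j:\ u_j\ge2(q-1)\rho}u_j^{\,q}.$$

*Proof.* The calls of an optimal schedule form a spanning forest rooted in $R$, whose depth and out-degrees are at most $T$. Let $Q$ be the set of its edges $(a,c)$ with $a\in A$ and $c\notin A$. Every $x\in X\setminus A$ lies in $\Gamma(c)$ for some $(a,c)\in Q$, namely for the last edge that leaves $A$ on the forest path to $x$.

Let $\Delta(c)$ be the decrease that covering $\Gamma(c)$ would cause at the end of the pass. The potential counts ordered $q$-tuples, with repetition, of uncovered nodes from a common class. Covering $\Gamma(c)$ removes the tuples that meet $\Gamma(c)$, and their number can only fall during the pass. Hence the decrease achieved by $a$ in its turn is at least $\Delta(c)$ for every $(a,c)\in Q$. At most $T$ edges of $Q$ leave each $a$, so
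$$\sum_{(a,c)\in Q}\Delta(c)\le T(\Phi-\Phi').\tag{1}$$

Now fix a class with $u=u_j\ge2(q-1)\rho$ and $u>0$. Suppose that $\Gamma(c)$ contains $w$ of its uncovered nodes, so $w<\rho$. By Bernoulli's inequality, the contribution of this class to $\Delta(c)$ is
$$u^q-(u-w)^q\ \ge\ qw(u-w)^{q-1}\ \ge\ qwu^{q-1}\Big(1-\frac{(q-1)w}{u}\Big)\ \ge\ \frac q2\,wu^{q-1}.$$
The values $w$ sum to at least $u$ over $(a,c)\in Q$. So the class contributes at least $\frac q2u^q$ to the left side of (1), and the claim follows. $\square$

**Lemma 4.** *If $T\ge\tau$, then $|U'|\le3s|U|/\rho$.*

*Proof.* Each relay covers a node that was uncovered before. So the relays of one iteration are distinct, and $|X_{i+1}|\le|X_i|\le|U|$. The trees packed in iteration $i$ are disjoint and contain at least $\rho$ nodes of $X_i$ each. They therefore add at most $|U|/\rho$ roots to $U'$. We show that covering adds at most $2|U|/\rho$ nodes per iteration, using $1+x\ge2^x$ for $x\in[0,1]$.

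For $i=0$, Lemma 3 with $q=1$ gives $(1+\frac1{2T})\Phi'\le\Phi$. After $2pT$ passes, at most $2^{-p}|U|=|U|/\rho$ nodes are uncovered.

For $i\ge1$, let $h$ be the number of classes. Each has more than $T$ and at most $\lambda_iT$ nodes. So $hT\le|U|$, and the initial potential is at most $h(\lambda_iT)^p$. Put $B=h(T/2)^p$. Since $2(p-1)\rho\le T/2$, the classes omitted from the sum in Lemma 3 contribute at most $B$ to $\Phi'$. Hence $\Phi-\Phi'\ge\frac p{2T}(\Phi'-B)$, that is,
$$\Big(1+\frac p{2T}\Big)(\Phi'-B)\le\Phi-B.$$
By the definition of $\lambda_{i+1}$,
$$\Big(1+\frac p{2T}\Big)^{\lambda_{i+1}T}\ge2^{p\lambda_{i+1}/2}\ge(2\lambda_i)^p.$$
So the final potential is at most $B+h(\lambda_iT)^p/(2\lambda_i)^p=2B$. The number of nodes added to $U'$ is therefore
$$\sum_{j:\ u_j>T}u_j\ \le\ \frac{2B}{T^{p-1}}\ =\ \frac{2hT}{2^p}\ \le\ \frac{2|U|}\rho.\qquad\square$$

We now prove the theorem. Since $s=O(\log^*T)$ and $\rho>\sqrt T/2$, there is a constant $T_0\ge256$ such that $3s/\rho\le T^{-1/4}$ for all $T\ge T_0$.

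For each integer $T$ from $T_0$ to $\max\{n,T_0\}$, we run $\lfloor4\log n/\log T\rfloor+1$ phases. The first phase receives all nodes outside $R$, and each later phase receives the output of the previous one. If the last output is empty, applying Lemma 2 to the phases in reverse order gives a schedule for the whole graph with
$$O\big(T\log^*T\cdot(1+\log n/\log T)\big)$$
rounds. We return the shortest schedule found. All steps take polynomial time.

Since $\tau\le n$, the guess $T=\max\{\tau,T_0\}$ is tried. For this guess, Lemma 4 shows that every phase shrinks the target set by a factor of at least $T^{1/4}$, so the last output is empty. The bound above is then $O(\tau\,\alpha(\tau,n))$. $\square$

## A.2 PROOF OF THEOREM 2

We first count edits, and then construct the signal.

**Lemma 5.** *A teaching signal for $\psi$ with $b$ auxiliary edges has at least $|\bar\delta_\psi|+2b$ edits. Every source component contains a node with an auxiliary birth edge.*

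*Proof.* The script needs at least as many node insertions, node deletions and replacements as $\bar\delta_\psi$, and at least one edge edit for each pair in $E\triangle E'$. An auxiliary edge ends at a new node, so it lies in neither $E$ nor $E'$. It is inserted and later deleted, which costs two further edits. This includes the birth edge of any node that the signal inserts and later deletes.

For the second claim, take a node of the source component that is inserted earliest. Its parent lies outside the component, and no edge of $G'$ enters the component. $\square$

A *birth plan* assigns to each node of $\mathrm{Ins}_\psi$ a step and a parent in $V\cup\mathrm{Ins}_\psi$. The parent must exist before that step, and no parent may have two children in the same step.

**Lemma 6.** *A birth plan with $K'$ steps and $b$ auxiliary edges can be converted in polynomial time into a teaching signal for $\psi$ with exactly $|\bar\delta_\psi|+2b$ edits and $K\le\min\{K',n\}$.*

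*Proof.* Let every node insert its children in their original order, in consecutive steps. A node of $G$ starts in step $1$, and every other node starts directly after its own birth. By induction over the steps, no birth is delayed. A node that skips a step never inserts again. Each birth in a step $t>1$ follows the birth of its parent or of a sibling in step $t-1$. So no step up to the last birth is empty, and $K\le\min\{K',n\}$.

Each new node receives its attribute from $G'$ at birth. The last step replaces the changed attributes of kept nodes, inserts the missing edges of $E'$, deletes all edges outside $E'$, and deletes the nodes of $V\setminus V'$. Every birth edge in $E'$ is one of the edge insertions of $\bar\delta_\psi$. Thus the script consists of the edits of $\bar\delta_\psi$, plus one insertion and one deletion per auxiliary edge. $\square$

Let $\mathcal C_1,\dots,\mathcal C_S$ be the source components. For each $l$ and each $v\in\mathcal C_l$, apply Theorem 1 to the induced graph $G'[\mathcal C_l]$ with source $v$. Let the seed $v_l$ be the node with the shortest resulting schedule. An instance without uninformed nodes receives the empty schedule.

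Let $R$ consist of the kept nodes and all nodes of source components. Every node of $G'$ is reachable from a strong component that no edge enters, and such a component either contains a kept node or is a source component. So every node is reachable from $R$, and Theorem 1 applies to $(G',R)$.

Our birth plan has three consecutive stages.

1. Insert the seeds. In each step, every existing node inserts a missing seed, until none is left.
2. Execute the schedules of all source components in parallel, reading each call as a birth.
3. Execute the schedule for $(G',R)$ in the same way.

The auxiliary edges of this plan are exactly the $S$ birth edges of the first stage. Lemma 6 gives a signal with $|\bar\delta_\psi|+2S$ edits and $K\le n$, and by Lemma 5 no signal is shorter. This proves the first claim and shows that $K^*\le n$.

For the second claim, fix a signal with $|\bar\delta_\psi|+2S$ edits and $K^*$ insertion steps. By Lemma 5, it has exactly one auxiliary edge into each source component, and no others. We compare each of our stages with this signal.

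First, $M2^{K^*}\ge M+n\ge M+S$. Stage 1 doubles the number of nodes until it reaches $M+S$, so it takes at most $K^*$ steps.

Second, all nodes of $\mathcal C_l$ except the earliest one, $o_l$, are inserted along edges of $G'$. These edges lie within $\mathcal C_l$. Hence $\tau(G'[\mathcal C_l],\{o_l\})\le K^*$. Since $o_l$ was tried as a seed, stage 2 takes $O(K^*\alpha(K^*,n))$ steps, by Theorem 1 and monotonicity.

Third, all nodes of $G'$ outside $R$ are inserted along edges of $G'$. Hence $\tau(G',R)\le K^*$, and stage 3 obeys the same bound.

Since $\alpha(K^*,n)\ge1$, the three bounds sum to $O(K^*\alpha(K^*,n))$. $\square$

## A.3 PROOF OF THEOREM 3

We use two published results.

**Label Cover** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity): Given a 3-CNF formula $\varphi$ of length $m$ and an integer $\ell\ge1$, one can compute in time $m^{O(\ell)}$ a biregular bipartite graph with sides $B_1,B_2$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labeling of $B_1$ by $\Sigma_1$ and of $B_2$ by $\Sigma_2$ satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-\ell}$ fraction.

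**Universal Sets** (Naor et al., 1995): For $t\le|\Sigma|$, one can deterministically compute a family $\mathcal W\subseteq\{0,1\}^\Sigma$ in which every pattern on every $t$ coordinates occurs. Its size and the running time are $2^{O(t)}|\Sigma|^{O(1)}$.

The following lemma is the reduction of Lund & Yannakakis (1994). We include the proof because we need many different gaps with the same cover size $k$.

**Lemma 7.** *Given $\varphi$ and $d$, one can compute an integer $k$ with $m^d\le k\le m^{O(d)}$ and, for each integer $\lambda$ with $1\le\lambda\le4^d$, a family $\mathcal F_\lambda$ of nonempty sets with union $\Omega_\lambda$. Its size and construction time are $2^{O(\lambda)}k^{O(1)}$. If $\varphi$ is satisfiable, at most $k$ sets suffice to cover $\Omega_\lambda$. Otherwise, every cover has more than $\lambda k$ sets.*

*Proof.* Take the label cover instance for $\ell=4d+4$. Make $m^d|B_2|$ copies of $B_1$ and $m^d|B_1|$ copies of $B_2$, and put a copy of the instance between every copy of $B_1$ and every copy of $B_2$. Both guarantees are preserved, and the graph is now regular. Let $k$ be its number of vertices.

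Let $\mathcal W\subseteq\{0,1\}^{\Sigma_2}$ be universal for $t=\min\{4\lambda,|\Sigma_2|\}$. The elements of $\Omega_\lambda$ are the pairs $(e,\omega)$ of an edge $e$ and a vector $\omega\in\mathcal W$. For vertices $a$ on the first side, vertices $b$ on the second side, and labels $\sigma$ from the respective alphabet, define
$$F_{a,\sigma}=\{(e,\omega):a\in e,\ \omega(\pi_e(\sigma))=1\},\qquad F_{b,\sigma}=\{(e,\omega):b\in e,\ \omega(\sigma)=0\}.$$
We discard empty sets. Each element lies in a set of the second kind if $\omega$ has a zero, and in a set of the first kind otherwise. A labeling that satisfies all edges selects at most $k$ sets, and these cover $\Omega_\lambda$.

Conversely, suppose that at most $\lambda k$ sets cover $\Omega_\lambda$. Let $L_v$ be the set of labels chosen at vertex $v$. By regularity, the average of $|L_a|+|L_b|$ over the edges $e=(a,b)$ is at most $2\lambda$. So at least half of the edges have $|L_a|+|L_b|\le4\lambda$. For each such edge, $\pi_e(L_a)$ meets $L_b$. Otherwise, some $\omega\in\mathcal W$ would be $0$ on $\pi_e(L_a)$ and $1$ on $L_b$, and $(e,\omega)$ would be uncovered.

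Label each $v$ independently and uniformly from $L_v$, or arbitrarily if $L_v$ is empty. Each of the above edges is satisfied with probability at least $1/(|L_a||L_b|)\ge1/(4\lambda^2)$. So some labeling satisfies a fraction of at least $1/(8\lambda^2)>2^{-\ell}$, and $\varphi$ is satisfiable. $\square$

A *fan* from a node $v$ to a nonempty node set $Y$ is a balanced binary out-tree with root $v$, leaf set $Y$, and fewer than $|Y|$ new inner nodes. It can be informed from $v$ in $2+2\log|Y|$ rounds.

**Definition 1.** Put $D=dk$. We define acyclic graphs $H_0,\dots,H_d$. Each has a *source*, from which all nodes are reachable, and a set of *outputs*, which have no outgoing edges.

The graph $H_0$ is a path with $D$ edges from its source to its single output. To build $H_{i+1}$, let $(\Omega,\mathcal F)$ be the instance of Lemma 7 for $\lambda=2^id$. Take one *front copy* of $H_i$. For each output $z$ of the front copy, add the following.

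- A chooser $c_z$ and, for each $F\in\mathcal F$, a *set node* $(z,F)$ with an edge from $c_z$.
- A fan from $z$ to all set nodes $(z,F)$.
- For each $x\in\Omega$, a *back copy* of $H_i$, whose source we call $(z,x)$.
- For each $F\in\mathcal F$, a fan from $(z,F)$ to $\{(z,x):x\in F\}$.

Finally, add a new source with a fan to all choosers and to the source of the front copy. The outputs of $H_{i+1}$ are the outputs of the back copies. Note that edges enter each copy of $H_i$ only at its source.

**Lemma 8.** *Let $n_i$ be the number of nodes of $H_i$. Then $\log n_d=O(2^d\log k)$.*

*Proof.* Counting the parts of Definition 1 gives $n_{i+1}\le8n_i^2|\mathcal F||\Omega|$. So
$$\log n_{i+1}\le2\log n_i+O(2^id+\log k).$$
We divide by $2^{i+1}$ and sum over $i<d$ to obtain
$$2^{-d}\log n_d\le\log(D+1)+O(d^2+\log k).$$
The claim follows because $\log k\ge d\log m\ge d^2$. $\square$

Since $2^d\le m\le k^{1/3}$, Lemma 8 gives $2+2\log(n_d+1)\le k$ for large $m$. Hence every fan used below takes at most $k$ rounds.

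**Lemma 9.** *If $\varphi$ is satisfiable, $H_i$ can be informed from its source in $t_i=D+3ik$ rounds.*

*Proof.* The claim holds for $H_0$. In $H_{i+1}$, we first inform the fan of the source in $k$ rounds. We then fix a cover with at most $k$ sets and run two processes in parallel.

In the first process, each chooser calls its set nodes that belong to the cover, these nodes inform their fans, and all back copies broadcast. This takes at most $k+k+t_i$ rounds.

In the second process, the front copy broadcasts, its outputs inform their fans, and the set nodes outside the cover inform their fans. This takes at most $t_i+k+k$ rounds.

No node makes calls in both processes, and together they reach all remaining nodes. The total is at most $t_i+3k=t_{i+1}$. $\square$

**Lemma 10.** *If $\varphi$ is unsatisfiable, every schedule that informs $H_i$ from its source informs some output in round $2^iD$ or later.*

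*Proof.* The claim holds for $H_0$. Consider a schedule for $H_{i+1}$. Each copy of $H_i$ is entered only at its source. So, by induction, some output of that copy is informed at least $2^iD$ rounds after its source.

Let $z$ be such an output of the front copy. During the first $2^iD$ rounds, $z$ makes no call, so the set nodes $(z,F)$ can be informed only by $c_z$. In this time, $c_z$ makes at most $2^iD=\lambda k$ calls. By Lemma 7, some $x\in\Omega$ lies in none of the called sets.

Every path from the source to $(z,x)$ passes through a set node $(z,F)$ with $x\in F$. So $(z,x)$ is informed after round $2^iD$. Some output of its back copy is informed at least $2^iD$ rounds later, which proves the claim. $\square$

We now prove the theorem. Let $G'$ consist of $g=n_d+1$ disjoint copies of $H_d$ and a new node $r$ with a fan to their sources. Then $D\le n\le g(n_d+1)=g^2$. Lemmas 7 and 8 give the bounds on size and running time.

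All nodes are reachable from the kept node $r$, so $S=0$. Birth plans without auxiliary edges are exactly the schedules for $(G',\{r\})$ without redundant calls. Hence Lemmas 5 and 6 give $K^*=\tau(G',\{r\})$.

If $\varphi$ is satisfiable, Lemma 9 gives $K^*\le k+D+3dk\le5D$.

Now let $\varphi$ be unsatisfiable, and take a signal with at most $|\bar\delta_\psi|+\sqrt n$ edits. By Lemma 5, it has at most $\sqrt n/2<g$ auxiliary edges. So in some copy of $H_d$, every node is inserted along an edge of $G'$. After the birth of its source, the insertions in this copy form a schedule for $H_d$. Lemma 10 gives $K\ge2^dD$. $\square$

## A.4 PROOF OF COROLLARY 1

Suppose that the algorithm runs in time $2^{O((\log n)^a)}$ on the instances of Theorem 3, where $a\ge1$. If $5\beta(n)<2^d$, its output has fewer than $2^dD$ insertion steps or rounds exactly when $\varphi$ is satisfiable. By Theorem 3,
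$$\log m\le\log n\le L:=c\,2^dd\log m$$
for a constant $c\ge1$. The reduction and the algorithm together take time $2^{O(L^a)}$. It remains to choose $d$ such that $\beta(n)=o(2^d)$. Both choices below satisfy $3\le d\le\log m$ for large $m$.

For the first claim, fix $\gamma\in(0,1)$ and let $d=\lfloor\frac\gamma{2a}\log m\rfloor$. Then $L=O(2^dd^2)$ and $\log L\ge d$. The function $x/(\log x)^2$ is eventually increasing, so
$$\beta(n)=o\big(L/(\log L)^2\big)=o(2^d).$$
Moreover, $L^a=O(m^{\gamma/2}(\log m)^{2a})=O(m^\gamma)$, which gives the stated running time.

For the second claim, let $d=\lceil\frac2\varepsilon\log\log m\rceil$. Then $d\log m\le(\log m)^2\le2^{\varepsilon d}$, so $L=O(2^{(1+\varepsilon)d})$. Therefore
$$\beta(n)=O(L^{1-\varepsilon})=O\big(2^{(1-\varepsilon^2)d}\big)=o(2^d).$$
Here $L$ is polylogarithmic in $m$. So 3-SAT, and with it every problem in NP, can be solved in quasi-polynomial time. $\square$
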